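\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Opt}{\mathcal{P}^*}
\newcommand{\tOpt}{\widetilde{\mathcal{P}}^*}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{Parametric Semidefinite Programming:\\ Universality of Affine Data}
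\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms that follow the solutions of a time-dependent semidefinite program are expected to benefit when the data depend on time in a simple way. We show that the simplest dependence, the affine one, is already universal. Consider a parametric semidefinite program that satisfies linear independence and strict feasibility with given constants, and whose data are Lipschitz and piecewise affine on $2^k$ equal intervals, with values at the nodes listed by Boolean circuits. We construct a program with affine data that has, at every time, the same optimal value and, after projection, the same optimal set. Its size and its conditioning are polynomial in $k$, in the size of the circuits, and in the size and constants of the original program. For general Lipschitz data computed by circuits, in any number of parameters, the same holds up to an error exponentially small in $k$. As a consequence, the Lipschitz functions that small, well-conditioned affine programs approximate to exponential accuracy are exactly those with small circuits. Examples show how to prescribe the projected trajectory and its irregular points.
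\end{abstract}

\section{Introduction}

A \textit{semidefinite program} (SDP) minimizes a linear function of a positive semidefinite matrix under linear equations. This paper is about \textit{parametric SDPs}
\[
\tag{P$_t$}\label{P}
\begin{aligned}
\min_{X\in\Sy^n}\ &\langle C(t),X\rangle\\
\text{s.t.}\ \ &\A(t)[X]=b(t)\\
&X\succeq0,
\end{aligned}
\]
where $\Sy^n$ is the space of real symmetric matrices of order $n$, $\A(t)[X]=(\langle A_i(t),X\rangle)_{i=1}^m$ with $m\ge1$, and $t$ ranges over $T=[0,1]^d$. In the main case $d=1$ the parameter is time, and the optimal set, as a function of $t$, is the \textit{trajectory of solutions}. We call the program \textit{affine} if $\A$, $b$ and $C$ are affine functions of $t$.

Affine programs arise whenever one interpolates between two instances or lets a physical coefficient vary. They are described by finitely many numbers, and their trajectories are semialgebraic. We ask how much simpler they are than programs with arbitrary data.

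\section*{Background and Contribution}

Bellon, Henrion, Kungurtsev and Mare\v{c}ek \cite{BHKM} studied \eqref{P} under three assumptions: linear independence of the constraints with a bounded pseudo-inverse, strict feasibility, and continuity of the data. They distinguished six types of points on a trajectory: regular, non-differentiable, discontinuous isolated multiple, discontinuous non-isolated multiple, continuous bifurcation, and irregular accumulation points. For polynomial data with a generic non-singular time, they showed that only the first three types occur and that all but finitely many times are regular. Their motivation was the design of algorithms with performance guarantees.

Such a guarantee must depend on the size of the program and on the constants in the assumptions. We collect these constants into one \textit{condition constant} $\kappa$ (Assumptions \ref{ass:licq}--\ref{ass:lip}). The question then becomes: which trajectories can a program with simple data have, when its size and its condition constant are polynomially bounded?

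Two restrictions are immediate. The optimal value is Lipschitz, and it can be computed to high accuracy in polynomial time. Our main result says that there is no further restriction.

\begin{theorem}[Informal statement of Theorem \ref{thm:main}]
Suppose that \eqref{P} has condition constant $\kappa$ and that its data are computed to $k$ bits by circuits with $s$ gates. Then there is an affine program, of size and condition constant polynomial in $n,\kappa,d,k,s$, that reproduces the optimal value of \eqref{P} within $\poly(n,\kappa)2^{-k}$. After projection it also reproduces the nearly optimal sets, up to this error and a polynomial factor in the tolerance. If $d=1$, the data are piecewise affine on $2^k$ equal intervals, and the circuits are exact at the nodes, then the optimal value and the optimal set are reproduced exactly at every time.
\end{theorem}

\begin{theorem}[Informal statement of Theorem \ref{thm:char}]
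A function that is piecewise affine on $2^k$ equal intervals, with multiples of $4^{-k}$ as values at the nodes, is the optimal value of an affine program of size and condition constant $\poly(k)$ if and only if its magnitude, its Lipschitz constant and its circuit size are $\poly(k)$.
\end{theorem}

Thus one segment in the space of data can do the work of a polygonal path with exponentially many edges, while it stays inverse-polynomially far from a loss of strict feasibility or linear independence. For instance, the $k$-th polygon in the construction of the Hilbert curve is the projected trajectory of such a program of size $\poly(k)$.

The difficulty lies in the bound on the condition constant. The affine program has to read $k$ binary digits of $t$ and run a circuit on them. In the usual convex encoding of a circuit an error can double at each gate, and exponentially large weights are needed to suppress it. Our construction has three ingredients.
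\begin{itemize}
\item \textbf{A certified equality test.} We build a function with polynomially many Fourier coefficients that is $1$ at the origin of the Boolean cube and small elsewhere, together with a sum-of-squares proof of this fact of polynomial size (Lemma \ref{lem:test}).
\item \textbf{A comparison of two computations.} An antisymmetric payoff, affine in $t$, compares two claimed computations at the first place where they differ. A mistake in the $h$-th digit of $t$ costs $2^{-h}$ up to a polynomial factor, which matches the damage it can do to a Lipschitz function (Lemma \ref{lem:compare}).
\item \textbf{Shifts.} Digits cannot be read robustly near dyadic numbers. We read the digits of polynomially many translates of $t$ and combine the results by minima and maxima (Proposition \ref{prop:gadget}).
\end{itemize}

\section*{Previous Work}

The closest results come from several directions.

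\medskip
$\bullet$ Goldfarb and Scheinberg \cite{GS}, Mohammad-Nezhad and Terlaky \cite{MT}, and Hauenstein, Mohammad-Nezhad, Tang and Terlaky \cite{HMTT} analyze programs whose objective is affine in $t$. Ahmadi and El Khadir \cite{AE} treat polynomial data, and a path-following method for regular trajectories is given in \cite{BDKMU}.

\medskip
$\bullet$ Murty \cite{Murty} showed that parametric linear programs (LPs) can have exponentially many breakpoints. When the value is convex or concave in $t$, however, $O(\eta^{-1/2})$ pieces suffice at accuracy $\eta$ \cite{Rote,GMLS}. For LPs with a parameter in the constraint matrix, Derval, Ernst, Louveaux and Miftari \cite{DELM} exhibit erratic value functions and bound them, and Boveroux, Carvalho, Lodi and Louveaux \cite{BCLL} prove that optimizing over the parameter is NP-hard.

\medskip
$\bullet$ The encoding of circuits by LPs is classical \cite{DLR,ABTW}. It is exact on Boolean inputs, but it does not have the stability needed here. Jin et al.\ \cite{Jin} prove universal approximation by solution functions of linear and quadratic programs. In \cite{Virtual}, the support function of a polytope with vertices of polynomial encoding length, over which one can optimize efficiently, is expressed by two LPs of polynomial size. We are not aware of a published representation of general Lipschitz functions, or of trajectories, in which both size and conditioning are polynomial in the circuit size.

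\medskip
$\bullet$ The idea of stopping error growth along a circuit with a low-degree encoding comes from proof systems \cite{BFLS,GKR}, and above all from the no-signaling proofs of Kalai, Raz and Rothblum \cite{KRR}, which Kalai, Raz and Regev \cite{KRRe} applied to LP. We also borrow amplification by expander walks \cite{AKS,NN}, sparse sums of squares on finite groups \cite{FSP}, the comparison of competing computations in refereed games \cite{FK}, and the use of translates to repair digit extraction in neural network approximation \cite{LSYZ}.

\section{Preliminaries}

Subsections \ref{sub:opt} and \ref{sub:circ} fix notation. Subsection \ref{sub:sos} constructs the equality test. Throughout, $\poly(\cdot)$ is a quantity bounded by a universal polynomial in its arguments.

\subsection{Optimal and nearly optimal sets}\label{sub:opt}

The dual of \eqref{P} is
\[
\tag{D$_t$}\max\{\langle b(t),y\rangle \mid \A^*(t)[y]+Z=C(t),\ Z\succeq0\}.
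\]
Norms without a subscript are Euclidean (Frobenius) norms and the induced operator norms. Lipschitz constants refer to $\|\cdot\|_\infty$ on $T$. We write $p^*(t)$ for the optimal value of \eqref{P} and put, for $\eta\ge0$,
\[
\Opt_\eta(t)=\{X\succeq0 \mid \|\A(t)[X]-b(t)\|_\infty\le\eta,\ \langle C(t),X\rangle\le p^*(t)+\eta\}.
\]
The optimal set is $\Opt(t)=\Opt_0(t)$.

Several positive semidefinite variables will be regarded as diagonal blocks of a single one, whose other blocks are unused. A nonnegative scalar variable is a block of order one, and a real variable is a difference of two such blocks.

\subsection{Functions computed by circuits}\label{sub:circ}

Circuits are Boolean circuits with NAND gates. Let $T_k=T\cap2^{-k}\mathbb{Z}^d$.

\begin{definition}[Computable and polygonal functions]\label{def:comp}
Let $\kappa,k,s$ be positive integers. A function $f:T\to\R$ is \textit{$(\kappa,k,s)$-computable} if $|f|\le\kappa$, $f$ is $\kappa$-Lipschitz, and a circuit with at most $s$ gates maps the binary digits of each $t\in T_k$ to a signed fixed-point binary number $\hat f(t)$, with at most $s$ digits, such that $|\hat f(t)-f(t)|\le\kappa2^{-k}$. It is moreover \textit{polygonal} if $d=1$, $\hat f=f$ on $T_k$, and $f$ is affine between consecutive points of $T_k$.
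\end{definition}

\subsection{Sums of squares on the Boolean cube}\label{sub:sos}

Let $\Omega=\{0,1\}^\nu$, with addition $\oplus$ modulo $2$ and characters $\chi_\alpha(z)=(-1)^{\alpha\cdot z}$. For $\B\subseteq\Omega$, let $\mathcal F(\B)$ be the real span of the $\chi_\alpha$ with $\alpha\in\B$. Once $\B$ is fixed, we write $g\preccurlyeq h$ if $h-g$ is a sum of squares of elements of $\mathcal F(\B)$. Equivalently, $h-g=S_Y$ for a matrix $Y\succeq0$ indexed by $\B$, where
\[
S_Y=\sum_{\alpha,\alpha'\in\B}Y_{\alpha\alpha'}\chi_{\alpha\oplus\alpha'}.
\]
The trace of $Y$ is the mean of $S_Y$, so $\tr Y\le\max S_Y$. A translation of $\Omega$ only changes the signs of characters, so it preserves $\preccurlyeq$.

We use the Margulis--Gabber--Galil graphs: on any square number of vertices there is an explicit $8$-regular multigraph whose second eigenvalue is at most $5\sqrt2$ \cite[Theorem 8.2]{HLW}. A fixed power of the lazy random walk on this graph is a rational symmetric stochastic matrix $M$ such that
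\begin{equation}\label{eq:exp}
\|Mu\|\le\tfrac12\|u\|\quad\text{for every $u$ of mean zero},
\end{equation}
and whose rows have at most $D$ nonzero entries, with $D$ an absolute constant.

\begin{lemma}[Certified equality test]\label{lem:test}
Let $0<\delta\le1/2$. In time $\poly(\nu/\delta)$ one can construct a set $\W\subseteq\Omega$, containing all vectors with at most two nonzero coordinates, and a function $E$ on $\Omega$, with the following properties. Put $\B=\W\oplus\W$ and $E_j(z)=E(z_1,\dots,z_j,0,\dots,0)$ for $0\le j\le\nu$.
\begin{enumerate}[(a)]
\item $E_j$ is a rational convex combination of characters indexed by $\B$. In particular $E_0=1$.
\item $hE_j\succcurlyeq0$ for every function $h\ge0$ that depends on at most two coordinates.
\item $z_iE_j\preccurlyeq\delta z_i$ whenever $i\le j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: a code.} Let $\mu\ge2$ be the least integer with $\mu^\mu\ge\nu$, and let $q$ be the least power of $4$ with $q\ge8\mu^2$. Then $\mu^\mu\le4\nu^3$ and $q\le\mu^7$, so $q^\mu=\poly(\nu)$. Fix $I\subset\F_q$ with $\mu$ elements, and assign distinct points $a(1),\dots,a(\nu)$ of $I^\mu$ to the coordinates. For $z\in\Omega$, let $P_z$ be the polynomial over $\F_q$ in $\mu$ variables, of degree less than $\mu$ in each, that equals $z_i$ at $a(i)$ and vanishes on the rest of $I^\mu$. It is $\F_2$-linear in $z$.

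Call a function on $\Omega$ \textit{local} if, for some index $i$ and some axis-parallel line $\Lambda\subset\F_q^\mu$, it depends only on $(z_i,P_z|_\Lambda)$. This linear map takes at most $2q^\mu$ values, so the functions that factor through it are spanned by at most $2q^\mu$ characters. A nonnegative local function is the square of a local function. Let $\mathcal C$ be the cone of sums of nonnegative local functions.

Let $o_a(z)$ be the indicator of $P_z(a)=0$. For $a\in\Lambda$, the function
\[
z_i\big(o_a+\mu/q-\avg_{a'\in\Lambda}o_{a'}\big)
\]
is local. It is nonnegative, because $P_z|_\Lambda$ has fewer than $\mu$ zeros when $o_a=0$. Start at $a=a(i)$, replace the $\mu$ coordinates of $a$ one after another by uniformly random elements of $\F_q$, and add the expectations of the corresponding functions. The sum telescopes. Since $z_io_{a(i)}=0$ and $\mu^2/q\le1/8$, we get $z_i(1/8-\avg_{a\in\F_q^\mu}o_a)\in\mathcal C$.

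Now fix a surjective $\F_2$-linear map $\varphi:\F_q\to\F_2^3$. For $v=(a,c)\in V=\F_q^\mu\times\F_q$, let $e_v$ be the indicator of $\varphi(cP_z(a))=0$. It is an average of eight characters, and $z_ie_v$ and $z_i(1-e_v)$ are local. Since $\avg_ce_{(a,c)}=\frac18+\frac78o_a$, we obtain
\begin{equation}\label{eq:base}
z_i\big(\tfrac14-\avg_ve_v\big)\in\mathcal C\qquad(1\le i\le\nu).
\end{equation}

\textit{Step 2: definition of $E$.} The number $|V|$ is a square. Take $M$ on $V$ as in \eqref{eq:exp}, let $r=\lceil\log_2(1/\delta)\rceil$, and define functions on $\Omega$ by
\[
U^0_v=1,\qquad U^{l+1}_v=e_v\,(MU^l)_v,\qquad E=\avg_v\,(U^r_v)^2.
\]
Each $U^l_v$ is a convex combination of at most $(8D)^l$ characters. Let $\W$ consist of the indices of these characters for $l\le r$, the indices of the local characters, the vectors with at most two nonzero coordinates, and all truncations $(\alpha_1,\dots,\alpha_j,0,\dots,0)$ of these vectors. All of this can be listed in time $\poly(\nu/\delta)$.

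Setting $z_{j+1},\dots,z_\nu$ to zero truncates the index of each character. It therefore preserves $\mathcal F(\W)$, $\mathcal F(\B)$ and $\preccurlyeq$. This gives (a). It also shows that $E_j$ is an average of squares from $\mathcal F(\W)$, which gives (b) because $\sqrt h\in\mathcal F(\W)$. Finally, it reduces (c) to the case $j=\nu$.

\textit{Step 3: contraction.} If $h\in\mathcal C$ and $u\in\mathcal F(\W)$, then $hu^2\succcurlyeq0$. Fix $l<r$, and write $U=U^l$, $\bar U=\avg_vU_v$ and $U'_v=(MU)_v-\bar U$. Then $(U^{l+1}_v)^2=e_v(\bar U+U_v')^2$, and
\[
2e_v\bar U^2+2(U'_v)^2-e_v(\bar U+U_v')^2=e_v(\bar U-U_v')^2+2(1-e_v)(U_v')^2 .
\]
Multiplying by $z_i$ and averaging gives the first step of
\begin{align*}
z_i\avg_v(U^{l+1}_v)^2
&\preccurlyeq2z_i\bar U^2\avg_ve_v+2z_i\avg_v(U'_v)^2\\
&\preccurlyeq\tfrac12z_i\bar U^2+\tfrac12z_i\avg_v(U_v-\bar U)^2
=\tfrac12z_i\avg_vU_v^2 .
\end{align*}
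In the second step we used \eqref{eq:base} for the first term. For the other term, \eqref{eq:exp} says that $\frac14\avg_v(U_v-\bar U)^2-\avg_v(U_v')^2$ is a positive semidefinite quadratic form in the $U_v$, hence a sum of squares of linear combinations of them. By induction, $z_iE\preccurlyeq2^{-r}z_i\preccurlyeq\delta z_i$.
\end{proof}

The product $z_jE_{j-1}$ approximately indicates that $j$ is the first nonzero coordinate of $z$. The next lemma certifies that a first nonzero coordinate exists.

\begin{lemma}\label{lem:first}
For every $i$ we have $\sum_{j\le i}z_jE_{j-1}\succcurlyeq(1-\delta)z_i$.
\end{lemma}

\begin{proof}
The difference $E_{j-1}-E_j$ vanishes when $z_j=0$, so $1-E_i=\sum_{j\le i}z_j(E_{j-1}-E_j)$. Hence
\[
\sum_{j\le i}z_jE_{j-1}-(1-\delta)z_i=\sum_{j\le i}\big((1-z_i)z_jE_{j-1}+z_iz_jE_j\big)+z_i(\delta-E_i).
\]
Now apply Lemma \ref{lem:test}(b) and (c).
\end{proof}

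\section{Universality of affine programs}

We use the following quantitative forms of the three assumptions of \cite{BHKM}. A program that satisfies them for an integer $\kappa\ge1$ is said to have \textit{condition constant $\kappa$}.

\begin{assumption}[Linear independence and boundedness]\label{ass:licq}
For every $t\in T$, the operator $\A(t)$ is surjective, and $\A(t)$, its pseudo-inverse $\A^*(t)(\A(t)\A^*(t))^{-1}$, $b(t)$ and $C(t)$ have norm at most $\kappa$.
\end{assumption}

\begin{assumption}[Strict feasibility]\label{ass:slater}
For every $t\in T$, there are a primal feasible $X^\circ$ and a dual feasible $(y^\circ,Z^\circ)$ such that all eigenvalues of $X^\circ$ and $Z^\circ$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

\begin{assumption}[Lipschitz data]\label{ass:lip}
Every entry of the data is a $\kappa$-Lipschitz function of $t$.
\end{assumption}

Surjectivity gives $m\le n^2$, so the order $n$ measures the size of the program. The following consequences are standard.

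\begin{lemma}\label{lem:apriori}
There is an explicit integer $K=\poly(n,\kappa)$ such that, for every program of order $n$ with condition constant $\kappa$ and all $t,t'\in T$:
\begin{enumerate}[(a)]
\item $\Opt(t)$ is nonempty, and $\tr X\le K$ for all $X\in\Opt_1(t)$;
\item $\langle C(t),X\rangle\ge p^*(t)-K\|\A(t)[X]-b(t)\|_\infty$ for all $X\succeq0$;
\item $p^*$ is $K$-Lipschitz, and $\Opt(t')\subseteq\Opt_{K\|t-t'\|_\infty}(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Strict feasibility gives attainment on both sides and no duality gap. Every dual feasible pair satisfies $\|y\|\le\kappa(\kappa+\tr Z)$. For $X\in\Opt_1(t)$,
\[
\kappa^{-1}\tr X\le\langle Z^\circ,X\rangle=\langle C,X\rangle-\langle y^\circ,\A[X]\rangle\le n\kappa^2+1+\|y^\circ\|(\kappa+n),
\]
which proves (a). For a dual optimal pair $(y,Z)$,
\[
\kappa^{-1}\tr Z\le\langle Z,X^\circ\rangle=\langle C,X^\circ\rangle-p^*\le\langle Z^\circ,X^\circ\rangle\le n\kappa^2 .
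\]
So $\|y\|_1=\poly(n,\kappa)$, and (b) follows from $\langle C,X\rangle\ge p^*+\langle y,\A[X]-b\rangle$. By (a), the cost and the constraint values of a point of $\Opt(t')$ change by at most $\poly(n,\kappa)\|t-t'\|_\infty$ when $t'$ is replaced by $t$. With (b), and the same argument with $t$ and $t'$ exchanged, this gives (c) after enlarging $K$.
\end{proof}

We now introduce a model of computation in which reading a digit of $t$ and evaluating a gate are the same operation.

\begin{definition}[Threshold program]\label{def:thr}
A \textit{threshold program} of length $\nu$ consists of weights $1\ge\omega_1\ge\dots\ge\omega_\nu>0$ and forms
\[
\ell_j(t,x)=\lambda_j(t)+\sum_{i<j}a_{ji}x_i,\qquad|a_{ji}|\le\omega_i,
\]
where $\lambda_j$ is affine and $|\lambda_j|\le2$ on $T$. Its \textit{run} at $t$ is the point $x^*\in\Omega$ defined recursively by $x^*_j=1$ if and only if $\ell_j(t,x^*)\ge0$. The run has \textit{margin} $\gamma\in(0,1]$ if $|\ell_j(t,x^*)|\ge\gamma\omega_j$ for all $j$. Given the run, we write
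\[
z=x\oplus x^*,\qquad\rho(x)=\sum_j\omega_jz_j .
\]
An \textit{output with constant $G$} is a function $g$ on $T\times\Omega$, affine in $t$, of degree at most two in $x$, and with $|g|\le G$, that has the following property. For every $t$, the function $g(t,x)-g(t,x^*)+G\rho(x)$ is a sum of nonnegative functions of at most two coordinates each.
\end{definition}

Given a threshold program and $\gamma$, apply Lemma \ref{lem:test} with $\delta=\gamma/(2\nu^2)$. For $x,y\in\Omega$ define
\[
H_t(x,y)=\sum_{j=1}^\nu(y_j-x_j)\,\ell_j\Big(t,\frac{x+y}2\Big)\,E_{j-1}(x\oplus y),
\]
where the midpoint is taken in $\R^\nu$. This function is affine in $t$ and antisymmetric in $(x,y)$. Its definition does not involve the run.

\begin{lemma}[Comparison with the run]\label{lem:compare}
If the run $x^*$ at $t$ has margin $\gamma$, then
\[
H_t(\cdot,x^*)\succcurlyeq\frac\gamma{4\nu}\,\rho .
\]
\end{lemma}

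\begin{proof}
By translation invariance, Lemmas \ref{lem:test} and \ref{lem:first} apply in the variable $z=x\oplus x^*$. By the definition of the run, $(x_j^*-x_j)\ell_j(t,x^*)=z_j|\ell_j(t,x^*)|$. Hence the factor in front of $E_{j-1}$ in $H_t(x,x^*)$ is
\[
z_j|\ell_j(t,x^*)|+\frac12\sum_{i<j}a_{ji}(x_j^*-x_j)(x_i-x^*_i).
\]
The first term is at least $\gamma\omega_jz_j$, and the $i$-th summand is at least $-\omega_iz_i$. Each of these inequalities involves at most two coordinates. Lemma \ref{lem:test}(b) and (c) therefore give
\[
H_t(\cdot,x^*)\succcurlyeq\gamma\sum_j\omega_jz_jE_{j-1}-\frac12\sum_{i<j}\omega_iz_iE_{j-1}
\succcurlyeq\gamma\sum_j\omega_jz_jE_{j-1}-\frac{\nu\delta}2\rho .
\]
The weights are non-increasing, so Lemma \ref{lem:first} yields, for every $i$,
\[
\sum_j\omega_jz_jE_{j-1}\succcurlyeq\omega_i\sum_{j\le i}z_jE_{j-1}\succcurlyeq\tfrac12\omega_iz_i .
\]
Averaging over $i$ bounds the left side below by $\rho/(2\nu)$. Since $\nu\delta/2=\gamma/(4\nu)$, the claim follows.
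\end{proof}

Next we turn this into constraints that express the inequality $\tau\ge f(t)u$ with an error bound.

\begin{definition}[Gadget]\label{def:gadget}
A \textit{gadget of size $N$} is a list of at most $N$ homogeneous linear inequalities in two real numbers $u,\tau$ and a symmetric matrix $W$ of order at most $N$. Their coefficients are affine in $t$ and bounded by $N$ on $T$. An equation counts as two inequalities. The \textit{residual} $\res\ge0$ is the largest violation of an inequality. The gadget has \textit{bounds} $v^-:T\to[-N,N]\cup\{-\infty\}$ and $v^+:T\to[-N,N]\cup\{+\infty\}$ if, for every $t$:
\begin{enumerate}[(i)]
\item when $v^+(t)$ is finite, for all $u\ge0$ and $\tau\ge v^+(t)u$ there is $W\succeq0$ with $\tr W\le Nu$ and $\res=0$;
\item when $v^-(t)$ is finite, $\tau\ge v^-(t)u-N\res$ for all $u,\tau\in\R$ and all $W\succeq0$.
\end{enumerate}
\end{definition}

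\begin{lemma}\label{lem:basic}
Given a threshold program of length $\nu$, an output $g$ with constant $G$, and $\gamma\in(0,1]$, there is a gadget of size $\poly(\nu,G,1/\gamma)$ with the following bounds: $v^\pm(t)=g(t,x^*)$ if the run at $t$ has margin $\gamma$, and $v^\pm(t)=\pm\infty$ otherwise.
\end{lemma}

\begin{proof}
Put $\Phi_t(x,y)=g(t,x)+(4\nu G/\gamma)H_t(x,y)$. This function is affine in $t$, bounded by $\poly(\nu,G,1/\gamma)$, and lies in $\mathcal F(\B\oplus\B)$ as a function of either $x$ or $y$. Its Fourier coefficients obey the same bound. Suppose the run at $t$ has margin $\gamma$, and write $g^*=g(t,x^*)$. Lemma \ref{lem:compare}, the definition of an output and the antisymmetry of $H_t$ give
\begin{equation}\label{eq:saddle}
\Phi_t(x^*,\cdot)\preccurlyeq g^*\preccurlyeq\Phi_t(\cdot,x^*).
\end{equation}

The gadget has two blocks $X,Y$ indexed by $\B$. For each $\beta\in\B\oplus\B$ fix a pair $(\alpha,\alpha')$ with sum $\beta$, choosing $(0,0)$ for $\beta=0$. Define a linear functional $L_X$ on $\mathcal F(\B\oplus\B)$ by $L_X(\chi_\beta)=X_{\alpha\alpha'}$. Put
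\[
\psi(y)=L_X(\Phi_t(\cdot,y))+S_Y(y),
\]
and let $\hat\psi(\beta)$ be its Fourier coefficients. They are linear in $(X,Y)$ and affine in $t$. The constraints are
\begin{gather*}
X_{00}=u,\qquad X_{\alpha\alpha'}=L_X(\chi_{\alpha\oplus\alpha'})\quad(\alpha,\alpha'\in\B),\\
\hat\psi(0)\le\tau,\qquad\hat\psi(\beta)=0\quad(0\ne\beta\in\B\oplus\B).
\end{gather*}

For (i), take $X_{\alpha\alpha'}=u\chi_\alpha(x^*)\chi_{\alpha'}(x^*)$, so that $L_X$ is $u$ times evaluation at $x^*$. By \eqref{eq:saddle} there is $Y\succeq0$ with $S_Y=u(g^*-\Phi_t(x^*,\cdot))$. Then $\psi$ is the constant $g^*u$. Moreover $\tr X=u|\B|$ and $\tr Y\le\max S_Y$.

For (ii), use \eqref{eq:saddle} to write $\Phi_t(\cdot,x^*)=g^*+S_\Gamma$ with $\Gamma\succeq0$ of polynomially bounded trace. Since $S_Y(x^*)\ge0$,
\[
\tau\ge\psi(x^*)-|\B|^2\res\ge g^*X_{00}+L_X(S_\Gamma)-|\B|^2\res .
\]
Finally, $g^*X_{00}\ge g^*u-G\res$, and
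\[
L_X(S_\Gamma)\ge\langle\Gamma,X\rangle-\res\sum_{\alpha,\alpha'}|\Gamma_{\alpha\alpha'}|\ge-|\B|(\tr\Gamma)\res .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:minmax}
Given $p$ gadgets of size $N$ with bounds $v_i^\pm$, there is a gadget of size $\poly(p,N)$ with bounds $\max_iv_i^\pm$, and another with bounds $\min_iv_i^\pm$.
\end{lemma}

\begin{proof}
For the maximum, impose all the gadgets on the same pair $(u,\tau)$, with separate blocks. Both properties are immediate.

For the minimum, introduce variables $u_i\ge0$ and $\tau_i\in\R$, impose the $i$-th gadget on $(u_i,\tau_i)$, and require $u=\sum u_i$ and $\tau\ge\sum\tau_i$. For (i), choose $i$ with the least $v_i^+(t)$, and take $u_i=u$ and $\tau_i=v_i^+(t)u$. The other gadgets are homogeneous, so zero satisfies them. For (ii), all $v_i^-(t)$ are finite. Adding their inequalities and using $u_i\ge0$ gives $\tau\ge(\min_iv_i^-(t))u-(1+N+pN)\res$.
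\end{proof}

\begin{proposition}\label{prop:gadget}
Let $f$ be $(\kappa,k,s)$-computable. There is a gadget of size $\poly(\kappa,d,k,s)$ whose bounds satisfy $|v^\pm-f|\le2\kappa2^{-k}$ on $T$. If $f$ is polygonal, one can take $v^\pm=f$.
\end{proposition}

\begin{proof}
Extend $f$ and $\hat f$ outside $T$ by clipping each coordinate to $[0,1]$. Let $J=2d(k+1)+1$, $Q=J^2$ and $\gamma=1/(2Q)$. For each \textit{shift} $\sigma\in\{0,1/Q,\dots,(Q-1)/Q\}$ we build a threshold program. Its variables are ordered in levels $h=0,\dots,k$, and those of level $h$ have weight $2^{-h}$.

\textit{Digits.} Level $h$ begins with variables $x_{c,h}$, $1\le c\le d$, whose forms are
\[
t_c+\sigma-\sum_{i<h}2^{-i}x_{c,i}-2^{-h}.
\]
In the run these variables are the binary digits of $t_c+\sigma\in[0,2)$. The form has absolute value at least $2^{-h}\dist(2^h(t_c+\sigma),\mathbb Z)$. Since $Q$ is odd, $2^h\sigma$ runs through all multiples of $1/Q$ modulo $1$ as $\sigma$ varies. So for given $t,c,h$ this distance is less than $\gamma$ for at most one shift.

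\textit{Gates.} A NAND gate of level $h$, with earlier variables $x_i,x_{i'}$ as inputs, has the form $2^{-h}(3-2x_i-2x_{i'})/4$. Its coefficients satisfy Definition \ref{def:thr}, and its absolute value is at least $2^{-h}/4\ge\gamma2^{-h}$. Call a shift \textit{good} at $t$ if its run has margin $\gamma$. At each $t$, at most $d(k+1)<J$ shifts fail to be good.

\textit{The approximate output.} Let $\hat\sigma$ be $\sigma$ rounded down to a multiple of $2^{-k}$. Let $t^h\in2^{-k}\mathbb Z^d$ have coordinates $\sum_{i\le h}2^{-i}x^*_{c,i}-\hat\sigma$. Then $\|t-t^h\|_\infty<2^{-h}$, so
\[
|\hat f(t^h)-f(t)|\le2\kappa2^{-h}.
\]
Put $\Delta_0=\hat f(t^0)$ and $\Delta_h=\hat f(t^h)-\hat f(t^{h-1})$. Then $|\Delta_h|\le6\kappa2^{-h}$, and $\Delta_h$ depends only on digits of levels at most $h$. Let $G_0$ be the least power of two above $12\kappa$. Fill level $h$ with gates that compute the binary expansion of
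\[
\Delta_h+2^{-h}G_0/2\in[0,2^{-h}G_0).
\]
This takes $\poly(\kappa,d,k,s)$ gates, and every place value is less than $2^{-h}G_0$. Adding the encoded numbers and subtracting the offsets gives an affine function $F(x)$. Its $j$-th coefficient is at most $G_0\omega_j$ in absolute value, and $F(x^*)=\hat f(t^k)$. So $F$ is an output with a polynomial constant. Lemma \ref{lem:basic} gives a gadget whose bounds are within $2\kappa2^{-k}$ of $f(t)$ when the shift is good, and infinite otherwise.

\textit{The exact output.} Suppose $f$ is polygonal. Add gates of level $k$ that compute the left and right slopes $a^-,a^+\in[-\kappa,\kappa]$ of $f$ at $t^k$, in binary with offset $G_0/2$. The slopes are then the values at $x^*$ of affine functions $a^\pm(x)$ whose coefficients, constant term included, have absolute sum at most $2G_0$. Put
\[
w(t,x)=t+\hat\sigma-\sum_{h\le k}2^{-h}x_{1,h},\qquad w^*=w(t,x^*)=t-t^k .
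\]
For $a\in\{a^+,a^-,\kappa,-\kappa\}$ let $g_a(t,x)=F(x)+a(x)w(t,x)$. Then
\[
g_a(t,x)-g_a(t,x^*)=\big(F(x)-F(x^*)\big)+\big(a(x)-a(x^*)\big)w^*+a(x)\big(w(t,x)-w^*\big).
\]
Expand the right side, and recall that $|w^*|<2^{-k}\le\omega_j$ for all $j$. Every term depends on at most two coordinates and is bounded in absolute value by a multiple of some $\omega_jz_j$. For each $j$ these multiples add up to at most $5G_0$. So each $g_a$ is an output with a polynomial constant. Since $f$ is affine on the two grid intervals next to $t^k$, checking the two signs of $w^*$ shows that, at the run,
\[
f(t)=\max\big\{\min(g_{a^+},g_{\kappa}),\ \min(g_{a^-},g_{-\kappa})\big\}.
\]
Lemmas \ref{lem:basic} and \ref{lem:minmax} give a gadget whose bounds equal $f(t)$ when the shift is good, and are infinite otherwise.

\textit{Combining the shifts.} In either case, arrange the $Q$ gadgets in a $J\times J$ array. By Lemma \ref{lem:minmax}, take the minimum within each row and then the maximum over the rows. Fix $t$. Every row contains a good shift, so the resulting $v^+(t)$ is finite. Some row contains only good shifts, so $v^-(t)$ is finite. Each of them therefore equals the bound of some good shift, which proves the proposition.
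\end{proof}

Objects attached to a second program $(\widetilde{\mathrm P}_t)$ carry a tilde, and $\pi$ maps a matrix to its leading $n\times n$ block.

\begin{theorem}[Main result]\label{thm:main}
Let \eqref{P} satisfy Assumptions \ref{ass:licq}, \ref{ass:slater} and \ref{ass:lip}, and let every entry of its data be $(\kappa,k,s)$-computable. There are $N=\poly(n,\kappa,d,k,s)$, $\varepsilon=\poly(n,\kappa)2^{-k}$, and an affine program $(\widetilde{\mathrm P}_t)$ of order at most $N$, with condition constant $N$ and with $\tilde b,\widetilde C$ independent of $t$, such that for all $t\in T$ and $\eta\in[0,1]$,
\[
|\tilde p^*(t)-p^*(t)|\le\varepsilon,\qquad
\pi\big(\tOpt_\eta(t)\big)\subseteq\Opt_{N\eta+\varepsilon}(t),\qquad
\Opt_\eta(t)\subseteq\pi\big(\tOpt_{N\eta+\varepsilon}(t)\big).
\]
If $d=1$ and all entries of the data are polygonal, this holds with $\varepsilon=0$. In that case
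\[
\tilde p^*(t)=p^*(t)\quad\text{and}\quad\pi\big(\tOpt(t)\big)=\Opt(t)\qquad\text{for all }t\in[0,1].
\]
The data of $(\widetilde{\mathrm P}_t)$ are rational, and can be computed from $\kappa$, $k$ and the circuits in time $\poly(N)$.
\end{theorem}

\begin{proof}
In this proof, ``polynomial'' means $\poly(n,\kappa,d,k,s)$.

\textit{Step 1: an exact penalty.} With $K$ from Lemma \ref{lem:apriori}, put
\begin{equation}\label{eq:psi}
\Psi_t(X)=\langle C(t),X\rangle+(K+1)\|\A(t)[X]-b(t)\|_\infty .
\end{equation}
For $X\succeq0$ we have $\Psi_t(X)\ge p^*(t)+\|\A(t)[X]-b(t)\|_\infty$. Hence $p^*(t)$ is the minimum of $\Psi_t$ over all $X\succeq0$, and also over $\mathcal X=\{X\succeq0\mid\tr X\le K\}$. Moreover, for $X\succeq0$ and $\eta\ge0$,
\begin{equation}\label{eq:levels}
\Psi_t(X)\le p^*(t)+\eta\ \Longrightarrow\ X\in\Opt_\eta(t)\ \Longrightarrow\ \Psi_t(X)\le p^*(t)+(K+2)\eta .
\end{equation}
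Let $u_i(X)$ run through the constant $1$ and the $n^2$ functions $(1+X_{ab}/K)/2$. These take values in $[0,1]$ on $\mathcal X$. We can write
\[
\Psi_t(X)=\max_{j\le2m}\sum_if_{ji}(t)u_i(X),
\]
where each $f_{ji}$ is an integer combination of data entries with coefficients of absolute sum $\poly(n,\kappa)$. So $f_{ji}$ is $(\kappa',k,s')$-computable with $\kappa'=\poly(n,\kappa)$ and $s'$ polynomial, and it is polygonal if the data are. Proposition \ref{prop:gadget} gives a gadget for it with $|v^\pm_{ji}-f_{ji}|\le\varepsilon_0$, where $\varepsilon_0=2\kappa'2^{-k}$ in general and $\varepsilon_0=0$ in the polygonal case. Put $\varepsilon=2(n^2+1)\varepsilon_0$.

\textit{Step 2: substitution of the gadgets.} Introduce real variables $\tau$ and $\tau_{ji}$. Impose the gadget for $f_{ji}$ on the pair $(u_i(X),\tau_{ji})$, and add
\[
\tr X\le K,\qquad\sum_i\tau_{ji}\le\tau\quad(j\le2m).
\]
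Collect all variables in a matrix $W\succeq0$ with leading block $X$, and let $\res_t(W)$ be the residual of the whole system. Since $|u_i(X)|\le1+\res_t(W)$, property (ii) of the gadgets gives a polynomial integer $\lambda$ such that
\begin{equation}\label{eq:sound}
\Theta_t(W):=\tau+\lambda\res_t(W)\ge\Psi_t(X)-\varepsilon/2\qquad\text{for all }W\succeq0 .
\end{equation}
For $X\in\mathcal X$, take $\tau_{ji}=v_{ji}^+(t)u_i(X)$ and the least admissible $\tau$. Property (i) gives a polynomial integer $R$ such that
\begin{equation}\label{eq:complete}
\text{every $X\in\mathcal X$ extends to $W\succeq0$ with $\tr W\le R$ and $\Theta_t(W)\le\Psi_t(X)+\varepsilon/2$.}
\end{equation}

\textit{Step 3: standard form.} The function $\Theta_t$ is a maximum of polynomially many functions $\beta_1(t,W),\dots,\beta_{m'}(t,W)$. Each is affine in $t$ and in $W$ separately, with polynomially bounded coefficients. Let $\widehat W$ have one more row and column than $W$, with leading block $W$, and let $\hat n$ be its order. Multiply the constant term of $\beta_j(t,\cdot)$ by $\tr\widehat W/R$. This defines matrices $B_j(t)$, affine in $t$, with $\langle B_j(t),\widehat W\rangle=\beta_j(t,W)$ when $\tr\widehat W=R$. Let $B\ge1$ be a polynomial integer bound on their norms. Define
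\[
\tag{$\widetilde{\mathrm P}_t$}
\begin{aligned}
\min\ \ &v-2B\tr\widehat W\\
\text{s.t.}\ \ &\tr\widehat W=R,\\
&\langle B_j(t)+2BI,\widehat W\rangle+w_j-v=0\qquad(j\le m'),
\end{aligned}
\]
where $\widehat W,w_1,\dots,w_{m'},v$ are the diagonal blocks of a matrix $\widetilde X\succeq0$.

The eigenvalues of $B_j(t)+2BI$ lie in $[B,3B]$. So the least cost of a feasible extension of a matrix $W\succeq0$ with $\tr W\le R$ is $\Theta_t(W)$. By \eqref{eq:sound} and \eqref{eq:complete}, $|\tilde p^*-p^*|\le\varepsilon/2$.

If $X\in\Opt_\eta(t)$ with $\eta\le1$, then $X\in\mathcal X$. By \eqref{eq:levels} and \eqref{eq:complete}, it has a feasible extension of cost at most $\tilde p^*(t)+(K+2)\eta+\varepsilon$. Conversely, if $\widetilde X\in\tOpt_\eta(t)$, then $|\tr\widehat W-R|\le\eta$ and $\langle B_j(t),\widehat W\rangle\le\tilde p^*(t)+2\eta$ for all $j$. Hence $\Theta_t(W)\le\tilde p^*(t)+N\eta$ for a polynomial $N$. Now \eqref{eq:sound} and \eqref{eq:levels} give $X\in\Opt_{N\eta+\varepsilon}(t)$.

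\textit{Step 4: the condition constant.} The data are affine and polynomially bounded on $T$, so they have polynomial Lipschitz constants. Any right-hand side $(c_0,\dots,c_{m'})$ is attained by
\[
\widehat W=c_0I/\hat n,\qquad v=0,\qquad w_j=c_j-\langle B_j(t)+2BI,\widehat W\rangle .
\]
This is a right inverse of polynomial norm, and the norm of the pseudo-inverse is no larger.

The block diagonal point with $\widehat W=RI/\hat n$ and $v=4BR$ is feasible for suitable $w_j\in[BR,3BR]$. In the dual, give the first constraint the multiplier $-2B$, and give the others the multiplier $-1/(2m')$. The slack matrix is then block diagonal, with blocks
\[
\frac1{2m'}\sum_j\big(B_j(t)+2BI\big),\qquad\frac1{2m'},\ \dots,\ \frac1{2m'},\qquad\frac12 .
\]
So all three assumptions hold with a polynomial constant.

Finally, the construction only requires listing $\B$, assembling circuits, and multiplying out Fourier expansions of polynomial length with rational coefficients. This takes polynomial time.
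\end{proof}

For value functions the hypotheses are also necessary. Call a sequence of affine programs, indexed by $k$ and with arbitrary real data, \textit{polynomially bounded} if their orders and condition constants are bounded by some polynomial in $k$.

\begin{theorem}\label{thm:char}
\begin{enumerate}[(a)]
\item For each $k$, let $f_k:[0,1]\to\R$ be continuous and affine between consecutive points of $T_k$, with values in $4^{-k}\mathbb Z$ on $T_k$. The $f_k$ are the optimal value functions of a polynomially bounded sequence if and only if the following are bounded by a polynomial in $k$: the maximum of $|f_k|$, the Lipschitz constant of $f_k$, and the size of a smallest circuit that computes $f_k$ on $T_k$.
\item Let $f:[0,1]^d\to\R$ be Lipschitz. There is a polynomially bounded sequence whose $k$-th optimal value function is uniformly within $2^{-k}$ of $f$ if and only if circuits of size polynomial in $k$ compute $f$ on $T_k$ within $2^{-k}$.
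\end{enumerate}
\end{theorem}

\begin{proof}
For sufficiency, apply Theorem \ref{thm:main} to the program $\min\{f(t)X\mid X=1\}$ of order one. In (a) use $f=f_k$, and in (b) increase $k$ by a constant.

For necessity, Lemma \ref{lem:apriori} bounds the magnitude and the Lipschitz constant of $p^*$. Also $p^*(t)=\min_{\mathcal X}\Psi_t$, with $\Psi_t$ as in \eqref{eq:psi}. Rounding the coefficients of the affine data to $k'$ binary places changes this minimum by at most $\poly(n,\kappa,d)2^{-k'}$. By the ellipsoid method, a maximum of rational affine functions can be minimized over $\mathcal X$, within $2^{-k'}$, in time polynomial in $k'$ and the input length \cite[Theorem 4.3.13]{GLS}. Fixing the rounded data in this algorithm gives a circuit of polynomial size that computes $p^*$ on $T_k$ within $4^{-k}/4$. In (a), round its output to $4^{-k}\mathbb Z$. In (b), use the program with index $k+1$.
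\end{proof}

\section{Examples}

The starting programs in this section are LPs. We put them in the form \eqref{P} by placing the slacks of their inequalities on the diagonal of $X$.

\subsection{Arbitrary polygonal curves}\label{sub:curve}

Let $\zeta:[0,1]\to[0,1]^p$ be continuous and affine between consecutive points of $T_k$, with vertices listed by a circuit with $s$ gates. Its speed may be of order $2^k$. Consider
\[
\tag{P$^1_t$}
\min\big\{v\ \big|\ v\ge0,\ \ 0\le\xi_i\le1,\ \ v\ge\pm2^{-k}(\xi_i-\zeta_i(t))\ \ (i\le p)\big\}.
\]
Its unique solution is $\xi=\zeta(t)$, $v=0$. The entries $2^{-k}\zeta_i$ are $1$-Lipschitz and polygonal. The constraint matrix in standard form contains an identity matrix. The point $\xi_i=1/2$, $v=2$ is strictly feasible. A strictly feasible dual slack has entries $1/2$ for $v\ge0$, $1$ for the box constraints, and $1/(4p)$ for the others. So the condition constant is $\poly(p)$.

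By Theorem \ref{thm:main}, there is an affine program of order and condition constant $\poly(p,k,s)$ in which $p$ fixed entries of every optimal solution equal $\zeta(t)$, at every time. The vertices of the Hilbert polygons are computable in polynomial time from their index, which gives the example in the introduction.

\subsection{Prescribed types of points}

Let $k\ge2$ and $h=2^{-k}$. For functions $a,r,c$ bounded by $h$, with $r\ge0$, consider
\[
\tag{P$^2_t$}
\min\big\{c(t)\xi+v\ \big|\ -1\le\xi\le1,\ \ v\ge0,\ \ v\ge\pm(\xi-a(t))-r(t)\big\}.
\]
The optimal values of $\xi$ form the interval $[a-r,a+r]$ if $c=0$, and the single point $a-r\operatorname{sign}c$ otherwise. Around each time $t_i=(4i+2)h$, $0\le i<2^{k-2}$, choose one of the following rows for $w=t-t_i\in[-h,h]$. They are adapted from the LP examples in \cite{BHKM}.
\begin{center}
\begin{tabular}{l|l}
\hline
$(a,r,c)$&Type of point at $t_i$\\
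\hline
$(0,0,0)$&regular\\
$(|w|,0,0)$&non-differentiable\\
$(0,h,w)$&discontinuous isolated multiple\\
$(0,h,\min(w,0))$&discontinuous non-isolated multiple\\
$(0,\max(w,0),0)$&continuous bifurcation\\
\hline
\end{tabular}
\end{center}
Let the three functions vanish at the multiples of $4h$, and interpolate. They are then $1$-Lipschitz. The constraint matrix is fixed and has full rank. The point $\xi=0$, $v=1$ and the dual slack $(1+c/2,1-c/2,1/2,1/4,1/4)$ show that the condition constant is absolute.

Thus every word of length $2^{k-2}$ in these five types, whose $i$-th letter is computed from $i$ by a circuit with $s$ gates, appears at the times $t_i$ in one coordinate of the trajectory of an affine program of order and condition constant $\poly(k,s)$.

\subsection{The constraint operator has to move}\label{sub:track}

In Subsection \ref{sub:curve}, take $p=1$ and let $\zeta$ alternate between $0$ and $1$ on $T_k$. The resulting affine program has $N=\poly(k)$. Put $\eta=2^{-k-3}/N$. By Theorem \ref{thm:main}, every point of $\tOpt_\eta(t)$ satisfies $2^{-k}|\xi-\zeta(t)|\le2N\eta$, that is, $|\xi-\zeta(t)|\le1/4$.

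Along any curve $\widetilde X(t)\in\tOpt_\eta(t)$, the sign of $\xi-1/2$ therefore alternates on $T_k$. If the curve consists of $P$ polynomial pieces of degree at most $q$, each piece contains at most $q+1$ points of $T_k$. Hence
\begin{equation}\label{eq:lower}
P(q+1)>2^k=\frac1{8N\eta},\qquad N=\poly(\log(1/\eta)).
\end{equation}
The exponent of $\eta$ is sharp, since $\lceil K/\eta\rceil$ constant pieces always suffice by Lemma \ref{lem:apriori}(c). With a fixed operator far fewer pieces are needed. The following is a primal-dual version of the argument in \cite{Rote,GMLS}.

\begin{proposition}\label{prop:fixed}
Let $d=1$, and let \eqref{P} be affine, with condition constant $\kappa$ and with $\A$ independent of $t$. For $0<\eta\le1$ there is a piecewise affine curve $X(t)\in\Opt_\eta(t)$ with at most $\poly(n,\kappa)\eta^{-1/2}$ pieces.
\end{proposition}

\begin{proof}
Choose optimal triples $(X_t,y_t,Z_t)$, and put $\phi(t)=\langle\dot b,y_t\rangle-\langle\dot C,X_t\rangle$. By the proof of Lemma \ref{lem:apriori}, $|\phi|=\poly(n,\kappa)$. For $t<t'$, feasibility and complementarity give
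\[
0\le\langle X_t,Z_{t'}\rangle+\langle X_{t'},Z_t\rangle=(t'-t)(\phi(t')-\phi(t)).
\]
So $\phi$ is non-decreasing. Linear interpolation of the two triples is feasible on $[t,t']$, and its duality gap is at most the right side. Cut $[0,1]$ into $L=\lceil\eta^{-1/2}\rceil$ equal intervals. Cut each interval on which $\phi$ increases by $\Delta$ into $1+\lfloor L\Delta\rfloor$ equal parts. The gap is then at most $L^{-2}\le\eta$ everywhere, and there are at most $L(1+\phi(1)-\phi(0))$ parts.
\end{proof}

Comparing with \eqref{eq:lower}, an affine program with a fixed operator can satisfy the exact conclusion of Theorem \ref{thm:main} for this $\zeta$ only if $N$ is exponential in $k$.

\section{Discussion}

Compared with the works \cite{GS,MT,HMTT}, the framework of \cite{BHKM} allows nonlinear data and also lets the constraint operator move. Our results show that, up to projection and polynomial factors, the second extension contains the first for Lipschitz data with small circuits. Table \ref{tab} summarizes the situation.

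\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{l|l|l}
\hline
\textbf{Dependence on time}&\textbf{Universal}&\textbf{Pieces of an $\eta$-optimal curve}\\
\hline
$\A$ fixed, $b$ and $C$ affine&no&at most $\poly(n,\kappa)\,\eta^{-1/2}$\\
$\A$ affine, $b$ and $C$ fixed&yes&at most $\poly(n,\kappa)\,\eta^{-1}$, exponent sharp\\
all data Lipschitz&yes&at most $\poly(n,\kappa)\,\eta^{-1}$, exponent sharp\\
\hline
\end{tabular}
\caption{One-parameter programs with condition constant $\kappa$. ``Universal'' is meant in the sense of Theorem \ref{thm:main}, and pieces are polynomial of bounded degree.}
\label{tab}
\end{table}

This limits the guarantees that path-following methods can have. Under Assumptions \ref{ass:licq}--\ref{ass:lip} alone, polynomial predictors of bounded degree cannot improve on a uniform grid in the worst-case exponent of $\eta$, even for affine data. A better guarantee needs further hypotheses, such as a fixed operator or the regularity assumed in \cite{BDKMU}.

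Our statements concern the projected trajectory. The auxiliary blocks of an optimal solution are in general not unique, and we do not claim that $(\widetilde{\mathrm P}_t)$ has a generic non-singular time. So there is no conflict with the finiteness theorem of \cite{BHKM}. The polynomials in our bounds have large degree, and the construction is not meant for computation.

The authors of \cite{BHKM} observed that all six types of points already occur in LP, and asked for finer distinctions between LP and SDP. Our proof needs large semidefinite blocks for the squares in Step 3 of Lemma \ref{lem:test}, even when \eqref{P} is an LP. It does not decide whether nonnegative scalar variables suffice at polynomial size.

\section{Conclusion}

We showed that a well-conditioned parametric SDP with Lipschitz data computed by small circuits can be replaced by a well-conditioned affine one of polynomial size. The replacement is exact for polygonal data in one parameter, and exponentially accurate in general. It remains open whether an exact version holds for piecewise affine data in $d$ parameters with size polynomial in $d$, and how small the rank of the moving part of the constraint operator can be.

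\end{document}
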